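\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Asymptotic entropy power inequality and second-order entropy of random walks on groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $H_n$ be the entropy after $n$ steps of a random walk on a countable group, and let $h=\lim H_n/n$. Suppose that the steps have finite entropy and that some element can be reached in two different numbers of steps. If $h>0$, we show that $N_n=\e^{2(H_n-nh)}$ satisfies the Entropy Power Inequality in the form $N_{m+n}\ge(1-o(1))(N_m+N_n)$ as $m,n\to\infty$. If the walk is transient, we show that $H_n-nh-\frac12\log n$ converges to a limit $c\in(-\infty,+\infty]$. Both conclusions hold for every symmetric, finitely supported walk that generates an infinite group. The limit is finite for irreducible walks with an exponential moment on finitely generated acylindrically hyperbolic groups, so that $H_n=nh+\frac12\log n+c+o(1)$ there. For aperiodic, finitely supported walks that generate a non-amenable group, we express $c$ through the Green metric and the error made in estimating the time from the position of the walk.
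\end{abstract}

\section{Introduction}

For independent real random variables with densities, the Entropy Power Inequality (EPI) \cite{shannon,stam} states that
\begin{equation}\label{epi}
\e^{2h_d(X+Y)}\ge \e^{2h_d(X)}+\e^{2h_d(Y)},
\end{equation}
where $h_d$ denotes differential entropy. With the discrete entropy $H$ in place of $h_d$, it can fail. Harremo\"es and Vignat \cite{hv} proved that Binomial distributions with $p=1/2$ satisfy
\begin{equation}\label{binom}
\e^{2H[B(m+n,p)]}\ge \e^{2H[B(m,p)]}+\e^{2H[B(n,p)]}.
\end{equation}
Sharma, Das and Muthukrishnan \cite{sdm} obtained \eqref{binom} for all $p\in(0,1)$ and $m,n\ge n_0(p)$. They also treated long sums of independent, identically distributed (IID) variables by means of an asymptotic expansion of the entropy. For summands of large entropy in torsion-free abelian groups, asymptotic forms of the EPI are due to Tao \cite{tao} and Wang \cite{wang}; see Ref.~\cite{egk} for the recent developments. For a non-degenerate sum $S_n$ of IID integer variables of finite variance, $H(S_n)-\frac12\log n$ converges \cite{gk}.

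A sum of IID variables is a random walk on an abelian group. In this paper we ask what remains of these results without commutativity. Let $X_1,X_2,\dots$ be IID with law $\mu$ on a countable group $\Gamma$. We assume throughout that $H(\mu)<\infty$, and we write
\[
W_n=X_1X_2\cdots X_n,\qquad H_n=H(W_n),\qquad h=\lim_{n\to\infty}H_n/n .
\]
The number $h$ is the asymptotic entropy of Avez \cite{avez}. It is positive whenever the support of $\mu$ generates a non-amenable group. In that case $\e^{2H_n}$ grows exponentially, and its eventual super-additivity is trivial. We therefore remove the linear term and consider
\[
R_n=H_n-nh,\qquad N_n=\e^{2R_n}.
\]
This normalization contains the Binomial problem. On the free group with generators $s_1,s_2$, take
\begin{equation}\label{example}
\mu=(1-p)\delta_{\id}+\tfrac p2(\delta_{s_1}+\delta_{s_2}).
\end{equation}
Then $W_n$ is a uniform positive word of length $B(n,p)$. Hence $h=p\log2$ and $R_n=H[B(n,p)]$, and \eqref{binom} says exactly that $N_{m+n}\ge N_m+N_n$.

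It is classical that $R_n$ is non-negative, concave and $o(n)$ \cite{derriennic,kv}. For transient irreducible walks, $H_n$ agrees up to $o(n)$ with the expected distance travelled in the Green metric \cite{bp,bhm}. Walks for which $H_{2n}-H_n$ is small are studied in Ref.~\cite{blachar}. We know of no earlier result that gives a growth rate for $R_n$ on general groups when $h>0$.

Some assumption is needed, since $p=1$ in \eqref{example} gives $R_n=0$. Let $\mu_n$ be the law of $W_n$. We call the walk \emph{ungraded} if $\mu_a(x)>0$ and $\mu_{a+d}(x)>0$ for some $x\in\Gamma$, $a\ge0$ and $d\ge1$, and \emph{aperiodic} if one can take $d=1$. Any walk that can return to the identity is ungraded. This covers all symmetric walks, and all irreducible ones (those whose support generates $\Gamma$ as a semigroup).

We show that every ungraded walk with $h>0$ satisfies
\begin{equation}\label{main1}
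N_{m+n}\ge(1-o(1))(N_m+N_n)\qquad\text{as }\min(m,n)\to\infty .
\end{equation}
We then show that for every ungraded transient walk the limit
\begin{equation}\label{main2}
c=\lim_{n\to\infty}\Big(H_n-nh-\tfrac12\log n\Big)
\end{equation}
exists in $(-\infty,+\infty]$. Both statements hold for every symmetric, finitely supported $\mu$ that generates an infinite group. Unlike \eqref{binom}, inequality \eqref{main1} has a factor $1-o(1)$, which we do not remove.

For irreducible walks with an exponential moment on finitely generated acylindrically hyperbolic groups, we prove that $c$ is finite. For these walks \eqref{main1} is asymptotically an equality, so its exponent $2$ and the coefficient $\frac12$ in \eqref{main2} are the best possible. Finally, we identify $c$ for aperiodic walks that generate a non-amenable group and satisfy $\sum_x\mu(x)\log^2\mu(x)<\infty$.

The group need not have a real coordinate to which \eqref{epi} could be applied, so we apply it to the time. We observe the walk at a random time $T$ and study the uncertainty $H(T\mid W_T)$. When two walks are concatenated their times add, and this uncertainty obeys the EPI. We then show that the remaining part of $R_n$ almost never decreases.

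\section{EPI for walks of positive entropy}\label{sec2}

Logarithms are natural, and $\|\cdot\|$ is half the $\ell^1$ norm. The letter $C$ denotes a constant that may depend on $\mu$ and may change from line to line. A \emph{random time} is a non-negative integer random variable that is independent of the walk. The first lemma adapts an argument of Kaimanovich and Vershik \cite{kv}.

\begin{lemma}\label{shift}
If $T$ is a random time of finite mean, then $H(W_{T+j})\ge H(W_T)+jh$ for all $j\ge0$. The sequence $R_n$ is non-decreasing and concave, and $R_{n+1}-R_n\to0$.
\end{lemma}

\begin{proof}
The entropies are finite because $H(W_T)\le H(T)+H_1\E T$. Since $X_1^{-1}W_{T+j+1}$ is independent of $X_1$ and has the law of $W_{T+j}$,
\[
H(W_{T+j+1})-H(W_{T+j})=I(X_1;W_{T+j+1}).
\]
By data processing, this is non-increasing in $j$. Its limit is at least $h$, because $H(W_{T+j})\ge H_j$. So every increment is at least $h$. For $T=0$ the limit equals $h$, which gives the assertions on $R_n$.
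\end{proof}

For a bounded random time $T$, define
\begin{equation}\label{theta}
\Theta(T)=H(W_T)-h\,\E T-H(T)=\E R_T-H(T\mid W_T).
\end{equation}
The two expressions agree by the chain rule for $H(T,W_T)$.

\begin{lemma}\label{mono}
Let $T,T'$ be independent bounded random times and $S=T+T'$. Then
\[
\Theta(S)\ge\Theta(T)-I(T';S\mid W_S).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{shift},
\[
H(W_S)=H(W_S\mid T')+I(T';W_S)\ge H(W_T)+h\,\E T'+I(T';W_S).
\]
Since $T'\to S\to W_S$ is a Markov chain,
\[
I(T';W_S)=I(T';S)-I(T';S\mid W_S).
\]
Now substitute $I(T';S)=H(S)-H(T)$.
\end{proof}

The error in Lemma \ref{mono} is small when the time can be estimated from the position. Call the walk \emph{ballistic} if there is a function $f:\Gamma\to\mathbb R$ with $\E|f(W_n)-n|=o(n)$. The Binomial walk on $\mathbb Z$ is ballistic, with $f(x)=x/p$.

\begin{lemma}\label{ballistic}
If $h>0$, the walk is ballistic.
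\end{lemma}

\begin{proof}
Consider the probability measure $Q=\sum_{j\ge0}\mu_j/[(j+1)(j+2)]$. The ratio $Q(W_n)/\mu_n(W_n)$ is at least $1/[(n+1)(n+2)]$ and has mean at most $1$. Hence
\[
\E|\log Q(W_n)-\log\mu_n(W_n)|=O(\log n).
\]
By the subadditive ergodic theorem, $-n^{-1}\log\mu_n(W_n)\to h$ in $L^1$ \cite{derriennic,kv}. So we may take $f=-h^{-1}\log Q$ on the support of $Q$.
\end{proof}

Fix integers $1\le K\le m\le n$. Let $T_1$ and $T_2$ be independent random times, uniform on $\{m,\dots,m+K-1\}$ and $\{n,\dots,n+K-1\}$ respectively, and let $S=T_1+T_2$. We shall use the condition
\begin{equation}\label{kappa}
\E|f(W_S)-S|\le\kappa K\quad\text{for some }f:\Gamma\to\mathbb R,\qquad 0<\kappa\le\tfrac14 .
\end{equation}

\begin{lemma}\label{estimate}
Under \eqref{kappa}, $I(T_i;S\mid W_S)\le C\kappa^{1/3}$ for $i=1,2$.
\end{lemma}

\begin{proof}
See Appendix \ref{appA}.
\end{proof}

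We also need a standard quantitative form of the zero--two law (compare Ref.~\cite{foguel}).

\begin{lemma}\label{zerotwo}
If the walk is aperiodic, then $\|\mu_t-\mu_{t-1}\|\le C/\sqrt t$ for $t\ge1$.
\end{lemma}

\begin{proof}
See Appendix \ref{appB}.
\end{proof}

We now apply \eqref{epi} to the time. To pass from discrete to differential entropy we add uniform noise, as in Ref.~\cite{gavalakis}.

\begin{lemma}\label{condepi}
Suppose that the walk is aperiodic, and put $u_i=H(T_i\mid W_{T_i})$. Then
\[
H(S\mid W_S)\ge\tfrac12\log\big(\e^{2u_1}+\e^{2u_2}\big)-\frac1K-\frac C{\sqrt m}.
\]
\end{lemma}

\begin{proof}
Let $Y_1,Y_2$ be the positions of two independent walks at times $T_1,T_2$, and let $Y=(Y_1,Y_2)$. The pair $(S,Y_1Y_2)$ has the law of $(S,W_S)$, so $H(S\mid W_S)\ge H(S\mid Y)$.

Let $U_1,U_2$ be independent uniform variables on $[0,1)$, independent of everything else. Given $Y$, the variables $T_1+U_1$ and $T_2+U_2$ are independent, and $h_d(T_i+U_i\mid Y)=u_i$. Apply \eqref{epi} conditionally on $Y$ and average, using the convexity of $(s,t)\mapsto\log(\e^{2s}+\e^{2t})$. This gives
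\[
\tfrac12\log\big(\e^{2u_1}+\e^{2u_2}\big)\le h_d(S+U_1+U_2\mid Y)\le H(S+B\mid Y).
\]
Here $B=\lfloor U_1+U_2\rfloor$ is a fair bit, and we used $h_d(Z)\le H(\lfloor Z\rfloor)$. Next,
\[
H(S+B\mid Y)-H(S\mid Y)=I(B;S+B,Y)\le I(B;T_1+B,Y_1).
\]
The last quantity is the capacitory discrimination $C^{(1/2)}$ of Ref.~\cite{sdm} between the laws of $(T_1,Y_1)$ and $(T_1+1,Y_1)$. It is at most their total variation distance \cite{topsoe}, which equals
\[
\frac1K+\frac1K\sum_{t=m+1}^{m+K-1}\|\mu_t-\mu_{t-1}\|.
\]
Lemma \ref{zerotwo} completes the proof.
\end{proof}

\begin{lemma}\label{key}
If the walk is aperiodic and \eqref{kappa} holds, then
\[
R_{m+n}\ge\tfrac12\log(N_m+N_n)-C\Big(\frac Km+\frac1K+\kappa^{1/3}\Big).
\]
\end{lemma}

\begin{proof}
If $R_{m+n}-R_{m+n-1}\ge1/m$, concavity gives $R_{m+n}\ge R_n+1$. This suffices, since $N_m\le N_n$. Otherwise concavity gives $\E R_S\le R_{m+n}+2K/m$.

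By Lemmas \ref{mono} and \ref{estimate}, $\Theta(S)\ge\Theta(T_i)-C\kappa^{1/3}$ for both values of $i$. Using \eqref{theta} and Lemma \ref{condepi}, we obtain
\begin{align*}
\E R_S&=\Theta(S)+H(S\mid W_S)\\
&\ge\tfrac12\log\sum_{i=1}^2\e^{2[\Theta(T_i)+u_i]}-C\kappa^{1/3}-\frac1K-\frac C{\sqrt m}.
\end{align*}
Here $\Theta(T_1)+u_1=\E R_{T_1}\ge R_m$, and likewise $\Theta(T_2)+u_2\ge R_n$. Finally, $2/\sqrt m\le K/m+1/K$.
\end{proof}

An ungraded walk reduces to an aperiodic one. Suppose that $\mu_a$ and $\mu_{a+d}$ have a common atom. The same is then true for every larger $a$, so we may assume that $d$ divides $a$. The walk $(W_{dk})_{k\ge0}$ is therefore aperiodic. It has asymptotic entropy $dh$, and it is ballistic or transient whenever the original walk is. By Lemma \ref{shift},
\begin{equation}\label{period}
0\le R_n-R_{d\lfloor n/d\rfloor}\longrightarrow0 .
\end{equation}

\begin{theorem}\label{thm1}
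Suppose that the walk is ungraded, and that $h>0$ or, more generally, that the walk is ballistic. For every $\epsilon>0$ there is an $n_0$ such that
\[
\e^{2[H_{m+n}-(m+n)h]}\ge(1-\epsilon)\Big(\e^{2[H_m-mh]}+\e^{2[H_n-nh]}\Big)
\qquad\text{for all } m,n\ge n_0 .
\]
Moreover,
\begin{equation}\label{log2}
\liminf_{n\to\infty}2n\,(H_{n+1}-H_n-h)\ge\log2 .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{period}, it is enough to prove the first inequality for aperiodic walks. Let $m\le n$. Fix $L\ge1$ and $\eta\in(0,1)$, and suppose first that $n\le Lm$. Take $K=\lceil\eta m\rceil$. As the walk is ballistic, \eqref{kappa} holds with $\kappa\to0$ when $m\to\infty$, uniformly in these $n$. The error in Lemma \ref{key} is then at most $C\eta+o(1)$. Since $\eta$ is arbitrary, the inequality holds for $m\le n\le Lm$ once $m$ is large in terms of $\epsilon$ and $L$.

In particular, $N_{2m}\ge\frac32N_m$ for all large $m$. Choose $L=2^j$ with $(2/3)^j\le\epsilon$. If $m$ is large and $n>Lm$, then $N_m\le\epsilon N_n$, and so $N_{m+n}\ge N_n\ge(1-\epsilon)(N_m+N_n)$.

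For \eqref{log2}, concavity gives $n(R_{n+1}-R_n)\ge R_{2n}-R_n\ge\frac12\log2-o(1)$.
\end{proof}

\subsection{Lower bound by the Binomial entropy}

Let $G(x)=\sum_{n\ge0}\mu_n(x)$ be the Green function and $G_0=G(\id)$. The walk is \emph{transient} if $G_0<\infty$. Let $F(x)$ be the probability that the walk visits $x$ at some time $n\ge0$, so that $G=G_0F$ in the transient case. The Green distance from the identity to $x$ is $d_G(x)=-\log F(x)$.

For irreducible walks the next lemma follows from Ref.~\cite{bhm}. We give a short proof that does not use irreducibility.

\begin{lemma}\label{green}
For every $n$, the quantity $\ell_n=\E\,d_G(W_n)-nh$ is non-negative.
\end{lemma}

\begin{proof}
Let $0<z<1$, and let $\tau$ be a random time with $\Pr(\tau=j)=(1-z)z^j$. Let $Q$ be the law of $W_\tau$, and let $F_z(x)$ be the probability of visiting $x$ by time $\tau$. The strong Markov property and the lack of memory of $\tau$ give $Q(xy)\ge F_z(x)Q(y)$. Take $x=W_n$ and $y=W_n^{-1}W_{n+\tau}$, which has law $Q$. By Gibbs' inequality and Lemma \ref{shift},
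\[
-\E\log F_z(W_n)\ge-\E\log Q(W_{n+\tau})-H(W_\tau)\ge H(W_{n+\tau})-H(W_\tau)\ge nh .
\]
Let $z\uparrow1$. Dominated convergence applies because $F_z\ge z^n\mu_n$.
\end{proof}

A recurrent walk has $F(W_n)=1$, so the lemma also shows that $h>0$ implies transience. It gives the following bound at every time $n$.

\begin{theorem}\label{thm2}
Let $\mu=(1-p)\delta_{\id}+p\nu$, where $0<p<1$ and $\nu$ is a probability measure. If the walk is transient, then for all $n$,
\[
H_n\ge nh+H[B(n,p)]-\log(pG_0).
\]
Equality holds for the walk \eqref{example}.
\end{theorem}

\begin{proof}
Let $B$ be the number of the first $n$ steps that are drawn from $\nu$, and let $P_B$ be its law, which is $B(n,p)$. Given $B=j$, the law of $W_n$ is the convolution power $\nu_j$. Since $\sum_j\nu_j=pG$,
\[
\E\,\frac{\mu_n(W_n)}{pG(W_n)P_B(B)}=\sum_{j=0}^n\ \sum_{x:\,\mu_n(x)>0}\frac{\nu_j(x)\mu_n(x)}{pG(x)}\le1 .
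\]
Jensen's inequality gives $H_n\ge H(B)+\E\,d_G(W_n)-\log(pG_0)$, and Lemma \ref{green} applies. For the walk \eqref{example} we have $G_0=1/p$.
\end{proof}

\section{Second-order term of the entropy}

We now turn to the limit \eqref{main2}, and write $c_n=R_n-\frac12\log n$. Theorem \ref{thm1} does not imply that $c_n$ converges, because its errors could accumulate over many scales. We shall show that for transient walks either $c_n\to\infty$ or these errors are summable.

\subsection{Transient case}

For a transient walk, put
\[
g_n=\E\log\frac{G(W_n)}{\mu_n(W_n)}=H_n-\E\,d_G(W_n)+\log G_0 .
\]
Then $0\le g_n\le nH_1+\log G_0$, and
\begin{equation}\label{split}
R_n=g_n+\ell_n-\log G_0 .
\end{equation}
The sequence $g_n$ is non-decreasing. Indeed, $V=X_1^{-1}W_{n+1}$ has law $\mu_n$, and Jensen's inequality together with $\mu*G\le G$ gives
\[
g_n-g_{n+1}=\E\log\frac{G(V)\,\mu_{n+1}(W_{n+1})}{\mu_n(V)\,G(W_{n+1})}
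\le\log\E\,\frac{(\mu*G)(W_{n+1})}{G(W_{n+1})}\le0 .
\]

We measure the accuracy with which the time can be estimated by
\begin{equation}\label{sigma}
\sigma^2=\sup_T\frac{v(T)}{\E T},\qquad v(T)=\E\Var(T\mid W_T).
\end{equation}
The supremum is over bounded random times with $\E T>0$, and it may be infinite.

\begin{lemma}\label{llt}
If the walk is transient and aperiodic, then $\sigma^2>0$ and
\[
\liminf_{n\to\infty}\Big(g_n-\tfrac12\log n\Big)\ge\tfrac12\log(2\pi\e\sigma^2).
\]
\end{lemma}

\begin{proof}
Fix $a$ and $x_0$ with $\mu_a(x_0)>0$ and $\mu_{a+1}(x_0)>0$. The quantity $v(T)=\min_f\E(T-f(W_T))^2$ is concave in the law of $T$. By mixing that law with a small multiple of the uniform law on $\{a,a+1\}$, we may restrict the supremum in \eqref{sigma} to times that take both values $a$ and $a+1$ with positive probability. Fix such a $T$. Given $W_T=x_0$, it still takes both values with positive probability, so $v=v(T)>0$.

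Let $(\tau_i,Y_i)$ be IID copies of $(T,W_T)$. Put $S_k=\sum_{i\le k}\tau_i$ and $M_k=\sum_{i\le k}\E[\tau_i\mid Y_i]$. Let $P_k$ be the conditional mass function of $S_k$ given $Y_1,\dots,Y_k$. For each reachable $x$, the map $j\mapsto\mu_j(x)/G(x)$ is a probability distribution. Gibbs' inequality and data processing therefore give
\begin{equation}\label{gibbs}
\E g_{S_k}\ge H(S_k\mid W_{S_k})\ge H(S_k\mid Y_1,\dots,Y_k)=-\E\log P_k(S_k).
\end{equation}

We estimate the right side by a local limit argument. Let $\phi_y$ be the characteristic function of the centred conditional law of $T$ given $W_T=y$. Since $T$ is bounded,
\[
\phi_y(\theta)=1-\tfrac12\Var(T\mid W_T=y)\,\theta^2+O(|\theta|^3)
\]
uniformly in $y$. By the strong law of large numbers, for each $\theta$,
\[
\prod_{i\le k}\phi_{Y_i}(\theta/\sqrt k)\longrightarrow\e^{-v\theta^2/2}\quad\text{almost surely}.
\]
The conditional law at $x_0$ has two adjacent atoms. Hence $\E|\phi_{Y_1}(\theta)|\le\e^{-\beta\theta^2}$ on $[-\pi,\pi]$ for some $\beta>0$, and the expected modulus of the product is at most $\e^{-\beta\theta^2}$ for $|\theta|\le\pi\sqrt k$. Let $\gamma$ be the density of $Z\sim\mathcal N(0,v)$. Fourier inversion and dominated convergence yield
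\[
\E\sup_{s\in\mathbb Z}\Big|\sqrt k\,P_k(s)-\gamma\Big(\frac{s-M_k}{\sqrt k}\Big)\Big|\longrightarrow0 .
\]
By the central limit theorem, $(S_k-M_k)/\sqrt k$ converges in law to $Z$. So $\xi_k=\sqrt k\,P_k(S_k)$ converges in law to $\gamma(Z)$, and $\E\xi_k$ is bounded. The positive parts of $\log\xi_k$ are thus uniformly integrable. By Fatou's lemma and \eqref{gibbs},
\[
\liminf_{k\to\infty}\Big(\E g_{S_k}-\tfrac12\log k\Big)\ge-\E\log\gamma(Z)=\tfrac12\log(2\pi\e v).
\]

Given $\epsilon>0$, take $k=\lfloor n/((1+\epsilon)\E T)\rfloor$. Then $S_k=O(n)$, and $\Pr(S_k>n)$ is exponentially small by Hoeffding's inequality. Since $g_j$ is non-decreasing and $O(j)$, we get $\E g_{S_k}\le g_n+o(1)$. Let $\epsilon\to0$ and take the supremum over $T$.
\end{proof}

\begin{theorem}\label{thm3}
If the walk is ungraded and transient, then
\[
c=\lim_{n\to\infty}\Big(H_n-nh-\tfrac12\log n\Big)
\]
exists in $(-\infty,+\infty]$. If $c$ is finite, then
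\[
H_{n+1}-H_n=h+\frac{1+o(1)}{2n}.
\]
\end{theorem}

\begin{proof}
By \eqref{period}, it is enough to prove that the limit exists for aperiodic walks. Equation \eqref{split} and Lemmas \ref{green} and \ref{llt} give
\[
\liminf_{n\to\infty}c_n\ge\tfrac12\log(2\pi\e\sigma^2)-\log G_0>-\infty .
\]
If $\sigma^2=\infty$, then $c_n\to+\infty$.

Suppose that $\sigma^2<\infty$. Let $m$ be large and $m\le n\le2m$. Apply Lemma \ref{key} with $K=\lceil m^{3/4}\rceil$ and $f(x)=\E[S\mid W_S=x]$. By \eqref{sigma},
\[
\E|f(W_S)-S|\le\sqrt{\sigma^2\E S}\le C\sqrt m,
\]
so we may take $\kappa=Cm^{-1/4}$. Since $N_m+N_n=m\e^{2c_m}+n\e^{2c_n}$, we obtain
\begin{equation}\label{dyadic}
c_{m+n}\ge\min(c_m,c_n)-Cm^{-1/12}.
\end{equation}

We finish with a dyadic argument of the type used by de Bruijn and Erd\H{o}s \cite{be}. Fix a large $m$ and put $b_j=\min\{c_{km}:1\le k\le2^j\}$. If $2^j<k\le2^{j+1}$, then $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ lie between $2^{j-1}$ and $2^j$. Hence \eqref{dyadic} gives $b_{j+1}\ge b_j-C(2^{j-1}m)^{-1/12}$. Summing over $j$, we find that $c_{km}\ge c_m-Cm^{-1/12}$ for every $k\ge1$. For $km\le n<(k+1)m$, monotonicity of $R_n$ gives $c_n\ge c_{km}-\frac12\log(1+1/k)$. Therefore
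\[
\liminf_{n\to\infty}c_n\ge c_m-Cm^{-1/12}.
\]
Taking the upper limit in $m$ shows that $c_n$ converges.

Finally, let $c$ be finite and $j=\lfloor\epsilon n\rfloor$, where $0<\epsilon<1$. By concavity,
\[
\frac{R_{n+j}-R_n}{j}\le R_{n+1}-R_n\le\frac{R_n-R_{n-j}}{j}.
\]
After multiplication by $2n$, the two bounds tend to $\epsilon^{-1}\log(1+\epsilon)$ and $-\epsilon^{-1}\log(1-\epsilon)$. Let $\epsilon\to0$.
\end{proof}

The value $c=+\infty$ occurs, for example, for simple random walk on $\mathbb Z^3$.

If the support of $\mu$ generates a non-amenable group, then convolution by $\mu$ has spectral radius less than $1$ on $\ell^2(\Gamma)$ \cite{dg}. Consequently
\begin{equation}\label{decay}
\max_x\mu_n(x)\le C\rho^n\qquad\text{for some }\rho<1 .
\end{equation}
Such a walk is transient and has $h>0$. Theorems \ref{thm1} and \ref{thm3} thus apply to it as soon as it is ungraded.

\subsection{Symmetric case}

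For symmetric walks of finite support, the case $h=0$ can be included. Here we use a known method, which bounds entropy increments from below by means of harmonic functions \cite{ek,bdky,ozawa,lipschitz}.

\begin{theorem}\label{thm4}
Let $\mu$ be symmetric and finitely supported, and suppose that its support generates an infinite group. Then the conclusions of Theorems \ref{thm1} and \ref{thm3} hold.
\end{theorem}

\begin{proof}
The walk is ungraded because $\mu_2(\id)>0$. If $h>0$, both theorems apply. Suppose that $h=0$. By \eqref{decay}, the group generated by the support is amenable.

A theorem of Mok, Korevaar--Schoen and Shalom (see Ref.~\cite{ozawa}) states that an infinite, finitely generated amenable group has a non-zero $\mu$-harmonic cocycle. This is a map $b$ into a real Hilbert space such that $\E b(X_1)=0$ and $b(xy)=b(x)+\Pi(x)b(y)$ for an orthogonal representation $\Pi$. Normalize it so that $\E|b(X_1)|^2=1$. Then $b(W_n)$ is a martingale with bounded increments, $\E|b(W_n)|^2=n$ and $\E|b(W_n)|^4\le Cn^2$.

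Let $X'$ have law $\mu$ and be independent of the walk, and put $\zeta=\langle b(X'),b(W_n)\rangle/n$. Then $|\zeta|\le C$, $\E\zeta=0$, $\E\zeta^2\le1/n$ and $\E|\zeta|^3\le Cn^{-3/2}$. The variational formula for relative entropy gives
\[
H_n-H_{n-1}=I(X_1;W_n)\ge\frac1n\E\langle b(X_1),b(W_n)\rangle-\log\E\e^{\zeta}
\ge\frac1{2n}-Cn^{-3/2}.
\]
This implies \eqref{log2}. Summation gives $c_n\ge c_m-C/\sqrt m$ for all $n\ge m$, so $c_n$ converges in $(-\infty,+\infty]$. For $m\le n$ it also gives
\[
\frac{N_{m+n}}{m+n}\ge\e^{-2C/\sqrt m}\max\Big(\frac{N_m}m,\frac{N_n}n\Big),
\]
which proves the EPI. The last assertion of Theorem \ref{thm3} follows from concavity as before.
\end{proof}

\subsection{Hyperbolic case}

Acylindrically hyperbolic groups include the non-elementary hyperbolic groups and the mapping class groups of closed surfaces of genus at least two. Let $\Gamma$ be such a group, finitely generated, with word length $|\cdot|$. Suppose that the walk is irreducible and that $\E\e^{\alpha|X_1|}<\infty$ for some $\alpha>0$.

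For each $x\in\Gamma$, fix a geodesic from $\id$ to $x$ in the Cayley graph. For $n<t$, let $\Delta_{n,t}$ be the distance from $W_n$ to the geodesic ending at $W_t$. Mathieu and Sisto \cite[Theorem 10.6]{ms} proved that $\Delta_{n,t}$ has exponential tails, uniformly in $n$ and $t$. They also bounded the variance of the word length \cite[Corollary 10.7 and Theorem 4.3]{ms}. We use their results in the form
\begin{equation}\label{deviation}
\sup_{n<t}\E\Delta_{n,t}<\infty,\qquad\Var|W_n|\le Cn .
\end{equation}

\begin{theorem}\label{thm5}
For every irreducible walk with a finite exponential moment on a finitely generated acylindrically hyperbolic group, there is a real number $c$ such that
\[
H_n=nh+\tfrac12\log n+c+o(1),\qquad H_{n+1}-H_n=h+\frac{1+o(1)}{2n}.
\]
In particular, $N_{m+n}/(N_m+N_n)\to1$ as $\min(m,n)\to\infty$.
\end{theorem}

\begin{proof}
The group is non-amenable, so Theorem \ref{thm3} applies. It remains to bound $c_n$ from above. By Lemma \ref{shift},
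\[
H(W_n\mid W_t)=H_n+H_{t-n}-H_t\longrightarrow R_n\qquad\text{as }t\to\infty .
\]
On the geodesic ending at $W_t$, let $y$ be the vertex of length $\min(|W_n|,|W_t|)$, and let $y'$ be a vertex closest to $W_n$. The lengths of $y'$ and $W_n$ differ by at most $\Delta_{n,t}$, so $y$ is within distance $\Delta_{n,t}$ of $y'$. Thus $u=y^{-1}W_n$ satisfies $|u|\le2\Delta_{n,t}$.

The triple $(W_t,|W_n|,u)$ determines $W_n$, so $H(W_n\mid W_t)\le H(|W_n|)+H(u)$. Balls in $\Gamma$ grow at most exponentially, which gives $H(u)\le C(1+\E|u|)$. Every integer-valued $Z$ satisfies
\begin{equation}\label{maxent}
H(Z)\le\tfrac12\log\big[2\pi\e\big(\Var Z+\tfrac1{12}\big)\big],
\end{equation}
by the Gaussian maximum entropy bound applied to $Z$ plus a uniform variable. With \eqref{deviation}, we conclude that $R_n\le\frac12\log n+C$.
\end{proof}

\section{Discussion and Conclusions}

\subsection{Refinement of a theorem of Blach\`ere, Ha\"issinsky and Mathieu}

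The theorem of Ref.~\cite{bhm} states that $H_n-\E\,d_G(W_n)=o(n)$. We show that on non-amenable groups, under the assumptions below, the bound in Lemma \ref{llt} is attained. This identifies the constant $c$.

\begin{theorem}\label{thm6}
Suppose that the walk is aperiodic, that the support of $\mu$ generates a non-amenable group, and that $\sum_x\mu(x)\log^2\mu(x)<\infty$. Then, in $(-\infty,+\infty]$,
\[
\lim_{n\to\infty}\Big(H_n-\E\,d_G(W_n)-\tfrac12\log n\Big)=\tfrac12\log\frac{2\pi\e\sigma^2}{G_0^2}.
\]
The constant $c$ is finite if and only if $\sigma^2<\infty$ and $\E\,d_G(W_n)-nh$ is bounded. In that case the latter sequence has a limit $\ell$, and
\[
c=\ell+\tfrac12\log\frac{2\pi\e\sigma^2}{G_0^2}.
\]
\end{theorem}

\begin{proof}
The assertions on $c$ follow from the first one, together with \eqref{split}, Lemma \ref{green} and Theorem \ref{thm3}. By Lemma \ref{llt}, it suffices to prove that $g_n\le\frac12\log(2\pi\e\sigma^2n)+o(1)$ when $\sigma^2<\infty$.

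With $\rho$ as in \eqref{decay}, choose an integer $A\ge3$ such that $\rho^A\le\e^{-2H_1-2}$. Let $K=\lceil n^{3/4}\rceil$, and let $T$ be uniform on $J=\{n,\dots,n+K-1\}$. Put $G'=\sum_{j\in J}\mu_j$ and $G''=\sum_{j<An}\mu_j$. Since $g_n$ is non-decreasing,
\begin{equation}\label{three}
g_n\le\E g_T=H(T\mid W_T)+\E\log\frac{G''(W_T)}{G'(W_T)}+\E\log\frac{G(W_T)}{G''(W_T)} .
\end{equation}
By \eqref{maxent}, Jensen's inequality and \eqref{sigma}, the first term is at most $\frac12\log(2\pi\e\sigma^2n)+o(1)$.

For the second term, let $T'$ be uniform on $\{0,\dots,An-1\}$, and let $D$ be the indicator of $T'\in J$. Then $\Pr(D=1\mid W_{T'}=x)=G'(x)/G''(x)$, and given $D=1$ the time $T'$ has the law of $T$. So the second term is at most $(An/K)H(D\mid W_{T'})$. Guess $D$ by testing whether $\hat T=\E[T'\mid W_{T'}]$ lies in $[n,n+K)$. The guess can be wrong only if $|\hat T-T'|>n^{2/3}$, or if $T'$ is within $n^{2/3}$ of an endpoint of this interval. By \eqref{sigma} and Chebyshev's inequality, the probability of error is $O(n^{-1/3})$. Fano's inequality now bounds the second term by $O(n^{1/4}\cdot n^{-1/3}\log n)=o(1)$.

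For the third term, let $Z=-\sum_{j\le2n}\log\mu(X_j)-2nH_1$. This is a centred sum of IID variables of finite variance. Since $T\le2n$, we have $G''(W_T)\ge\mu_T(W_T)\ge\e^{-Z-2nH_1}$. Also $G-G''\le C\rho^{An}$ by \eqref{decay}. Hence the third term is at most
\[
\E\log\big(1+C\e^{Z-2n}\big)\le C\e^{-n}+C\,\E\big[Z\mathbf 1_{Z>n}\big]
\le C\e^{-n}+C\,\E\Big[\frac{Z^2}{n}\mathbf 1_{Z>n}\Big].
\]
This tends to zero, because the variables $Z^2/n$ are uniformly integrable and $\Pr(Z>n)\to0$.
\end{proof}

\subsection{Conclusions}

Once the linear term is removed, the EPI of the Binomial family holds asymptotically for every ungraded walk of positive entropy. For every ungraded transient walk, the remaining entropy is at least $\frac12\log n-O(1)$, and its difference from $\frac12\log n$ has a limit, possibly infinite.

We leave two questions open. The first is whether the factor $1-\epsilon$ in Theorem \ref{thm1} can be dropped for large $m$ and $n$, as it can for the walk \eqref{example} by Ref.~\cite{sdm}. The second is whether $\log2$ in \eqref{log2} can always be replaced by $1$. Theorem \ref{thm3} shows that it can when $c$ is finite.

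\appendix

\section{Proof of Lemma \ref{estimate}}\label{appA}

We treat $i=2$; the other case is identical. For $s$ in the range of $S$, the law of $T_2$ given $S=s$ is uniform on an interval $J_s$ of $L_s$ integers, and $\Pr(S=s)=L_s/K^2$. Since $S$ takes $2K-1$ values, $\E[K/L_S]\le2$. When $s$ increases by one, each endpoint of $J_s$ moves to the right by at most one.

Put $\beta=\sqrt\kappa\le1/2$. For $x\in\Gamma$, let $A_x$ be the union of the intervals $J_s$ with $|s-f(x)|\le\beta K$. On the range of $T_2$, define
\[
Q(t\mid x)=(1-\beta)\frac{\mathbf 1_{t\in A_x}}{|A_x|}+\frac\beta K,
\]
where the first term is omitted if $A_x$ is empty. The total mass of $Q(\cdot\mid x)$ is at most one. As $T_2$ and $W_S$ are independent given $S$, Gibbs' inequality gives
\[
I(T_2;S\mid W_S)=H(T_2\mid W_S)-H(T_2\mid S)\le\E\log\frac1{L_S\,Q(T_2\mid W_S)} .
\]

If $|S-f(W_S)|\le\beta K$, then $T_2\in A_{W_S}$ and $|A_{W_S}|\le L_S+2\beta K$. The logarithm is then at most
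\[
-\log(1-\beta)+\log\Big(1+\frac{2\beta K}{L_S}\Big)\le2\beta+\frac{2\beta K}{L_S}.
\]
By \eqref{kappa} and Markov's inequality, the opposite event has probability at most $\beta$. On that event the logarithm is at most
\[
\log\frac K{\beta L_S}\le2\log\frac1\beta+\frac{\beta K}{L_S}.
\]
Taking expectations, we obtain $I(T_2;S\mid W_S)\le6\beta+2\beta\log(1/\beta)\le C\kappa^{1/3}$. \qed

\section{Proof of Lemma \ref{zerotwo}}\label{appB}

Choose $a\ge1$ and $x_0$ such that $\alpha=\min\{\mu_a(x_0),\mu_{a+1}(x_0)\}>0$. Let $T$ be uniform on $\{a,a+1\}$. The law of $(T,W_T)$ is a mixture in which one component, of weight $\alpha$, is the law of $(T,x_0)$.

Concatenate $k$ independent copies of $(T,W_T)$, adding the times and multiplying the positions. This gives a pair $(\tau,Y)$ with the law of $(\tau,W_\tau)$. The number $M$ of copies drawn from the distinguished component has law $B(k,\alpha)$. Condition on which copies these are and on the values of all the other copies. Then $Y$ is fixed, and $\tau$ is a constant plus $B(M,1/2)$.

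The total variation distance between $B(M,1/2)$ and its shift by one equals its largest atom, which is at most $(M+1)^{-1/2}$. Since $\E[1/(M+1)]\le1/(\alpha k)$, the laws of $(\tau,Y)$ and $(\tau+1,Y)$ are within distance $(\alpha k)^{-1/2}$. The same bound holds for the laws of $\tau$ and $\tau+1$. Writing $w_s=\Pr(\tau=s)$, we get
\begin{align*}
\sum_{s\ge1}w_s\|\mu_s-\mu_{s-1}\|
&\le\sum_{s\ge1}\|w_s\mu_s-w_{s-1}\mu_{s-1}\|+\frac12\sum_{s\ge1}|w_s-w_{s-1}|\\
&\le\frac2{\sqrt{\alpha k}} .
\end{align*}
Convolution does not increase total variation distance, so $\|\mu_s-\mu_{s-1}\|$ is non-increasing in $s$. Since $1\le\tau\le(a+1)k$, it follows that $\|\mu_t-\mu_{t-1}\|\le2/\sqrt{\alpha k}$ for $t\ge(a+1)k$. Take $k=\lfloor t/(a+1)\rfloor$, and enlarge $C$ to cover $t\le a$. \qed

\end{document}
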